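\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{proposition}{\sc Proposition}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}

\begin{document}

\title{Small Coalitions and Star Equilibria in the \\ Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In the network creation game, each of $n$ players buys incident edges at price
  $\alpha$ and also pays the sum of its distances to the others. In a
  $k$-coalitional Nash equilibrium, no set of at most $k$ players can lower its
  total cost. Mamageishvili, Mihal\'ak and M\"uller proved that for $k=2$ and
  $\alpha\geq 41n$ all such equilibria are trees. Later results on ordinary Nash
  equilibria lowered this bound to $\alpha>2n$.
  We ask how large the coalitions have to be for every equilibrium to be
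  socially optimal, and show that for $\alpha\geq n$ two players are enough:
  every 2-coalitional Nash equilibrium is a star. In particular, the tree
  conjecture holds for these equilibria.
  With coalitions of three, the same is true for $\alpha\geq 0.99n$ and large
  $n$, a range in which ordinary Nash equilibria can have cycles.
  Finally, a known construction shows that for no fixed $k$ and $\varepsilon>0$
  can the range be extended to all $\alpha\geq n^{1-\varepsilon}$.
\end{abstract}

\section{Introduction}

The network creation game of Fabrikant et al.~\cite{FLMPS} describes a network
whose links are chosen and paid for by its own nodes. The players form a set $V$
of $n\geq3$ vertices. Player $u$ chooses a set $s_u$ of incident edges and pays
$\alpha>0$ for each of them. All bought edges together form an undirected graph
$G$, and the cost of $u$ is
\begin{displaymath}
  c_u(s)=\alpha\cdot|s_u|+\sum_{z\in V}d(u,z),
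\end{displaymath}
where $d$ is the distance in $G$. The two terms are the \emph{creation cost} and
the \emph{usage cost}. A strategy vector $s$ is a \emph{Nash equilibrium} if no
player can lower its cost by changing its own strategy. The \emph{social cost}
is the sum of all costs, and for $\alpha\geq 2$ a star minimizes it. The
\emph{price of anarchy} is the largest ratio between the social cost of an
equilibrium and this minimum.

Mamageishvili, Mihal\'ak and M\"uller~\cite{MMM} also considered equilibria in
which no two players can improve their joint cost. We use their notion for
coalitions of any size. A strategy vector is a \emph{$k$-coalitional Nash
equilibrium} if no set $K$ of at most $k$ players can decrease
$\sum_{u\in K}c_u$ by changing the strategies of its members. Thus one member
may compensate another for a loss. We apply the same name to the graph $G$.

The price of anarchy of Nash equilibria is at most $2^{O(\sqrt{\log
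n})}$~\cite{DHMZ}, and it has recently been shown to be unbounded~\cite{ABGL}.
On trees it is bounded by a constant~\cite{FLMPS}. The \emph{tree conjecture}
says that all Nash equilibria with $\alpha\geq n$ are trees, and there are
equilibria with cycles for $\alpha=n-3$~\cite{MMM}. The bound above which the
conjecture is known has gone from $12n\lceil\log n\rceil$~\cite{AEEMR} through
$273n$~\cite{MS}, $65n$~\cite{MMM}, $17n$~\cite{AM}, $4n-13$~\cite{BL} and
$3n-3$~\cite{DV1} to $2n$~\cite{DV2}. For 2-coalitional Nash equilibria the
bound in~\cite{MMM} is $41n$, and we know of no published bound below $2n$.

Being a tree does not make an equilibrium optimal. Tree Nash equilibria can cost
nearly three times the optimum~\cite{FLMPS}. Even \emph{strong}
equilibria~\cite{AFM}, where coalitions of any size may deviate but every member
has to gain, can cost nearly $3/2$ times the optimum for $\alpha\geq
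2n$~\cite{JK}. The effect of cooperation on the price of anarchy has also been
studied in games with other rules for buying edges~\cite{DHMZ2,FGLZ}. The
closest result in spirit is that of Friedrich et al.~\cite{FGLZ}: in the
bilateral game, trees that resist coalitions of three are within a constant
factor of the optimum.

In this paper, we ask for which $k$ every $k$-coalitional Nash equilibrium is
\emph{exactly} optimal. For $k=n$ this holds by definition. We show that if
$\alpha\geq n$, then it holds already for $k=2$, because every 2-coalitional
Nash equilibrium is a star (Theorem~\ref{thm:two}). So these equilibria satisfy
the tree conjecture, and their price of anarchy for $\alpha\geq n$ is $1$.
We then show that coalitions of three force a star even for $\alpha\geq0.99n$,
provided that $n$ is large (Theorem~\ref{thm:three}). This range includes the
price $n-3$ of the example in~\cite{MMM}.
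At the end, we check that the equilibria of Alimi et al.~\cite{ABGL} resist
coalitions of any fixed size, so that neither theorem extends to
$\alpha\geq n^{1-\varepsilon}$. We do not determine the exact thresholds, and
our proofs do not apply to ordinary Nash equilibria.

Like Mihal\'ak and Schlegel~\cite{MS}, we compare a lower bound on degrees with
an upper bound on the number of edges. Two strategy changes come from that line
of work~\cite{AEEMR,MS,MMM}: moving an edge one step further along a path, and
trading several edges for one edge to a vertex of least usage cost. The new
ingredients are to add the gain of the vertex that receives a moved edge, and to
count the edges from two roots at once.

\section{Preliminaries}

Let $G$ be a Nash equilibrium. It is connected, and no edge is bought twice. We
write $(u,v)$ for an edge bought by $u$, and call $u$ its \emph{tail} and $v$
its \emph{head}. The usage cost of $v$ is denoted by $U(v)$, and a vertex that
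minimizes $U$ is a \emph{median}. A leaf $\ell$ with neighbor $u$ has
$U(\ell)=U(u)+n-2$, so no leaf is a median. A prime marks a value after a
strategy change.

If $\alpha>n/2$, then $G$ has no triangle. Indeed, deleting an edge of a
triangle increases the distances of its tail by at most $1$, and only to
vertices that are strictly closer to its head than to the other two corners. Two
of the three edges have different heads, and the two corresponding sets of
vertices are disjoint. Hence $2\alpha\leq n$.

Most arguments concern one vertex $x$ at a time. For a neighbor $v$ of $x$ and
any $z\in V$, let
\begin{displaymath}
  \sigma_v(z)=d(v,z)-d(x,z)\in\{-1,0,1\}.
\end{displaymath}
Then $\sum_z\sigma_v(z)=U(v)-U(x)$. If $\sigma_v(z)\leq0$, no shortest path from
$v$ to $z$ visits $x$. If $\sigma_v(z)\geq0$, no shortest path from $x$ to $z$
visits $v$.

Suppose now that $G$ has a cycle and that $\alpha>n/2$. Let $H$ be the graph
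obtained by deleting the leaves of $G$ (once, not repeatedly). Both assumptions
are in force whenever we speak of $H$. For $v\in H$, let $S(v)$ consist of $v$
and the leaves adjacent to it, and call $w(v)=|S(v)|$ the \emph{weight} of $v$.
The sets $S(v)$ partition $V$.

Fix $x\in H$, and let $v,v'$ range over its neighbors in $H$. Each $\sigma_v$ is
constant on every part of this partition. A vertex $z\in S(x)$ has
$\sigma_v(z)=1$ for all $v$, and any other vertex has $\sigma_v(z)=-1$ for some
$v$. We put
\begin{displaymath}
  A_v=\{z : \sigma_v(z)=-1,\ \sigma_{v'}(z)=1\text{ for all }v'\neq v\},
  \qquad a_v=|A_v|,
\end{displaymath}
and let $m_{vv'}$ be the number of vertices $z\notin A_v\cup A_{v'}$ with
$\sigma_v(z)\sigma_{v'}(z)=-1$. As there are no triangles, $S(v)\subseteq A_v$,
and so $a_v\geq1$.

Finally, let $r$ be a median. An edge $(u,v)$ is \emph{$r$-essential} if $u$ is
closer to $r$ than $v$ is, and no other neighbor of $v$ has this property.
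Otherwise it is \emph{$r$-inessential}. Every vertex is the head of at most one
$r$-essential edge. All edges with tail $r$ are $r$-essential, and no edge with
head $r$ is. A vertex of $H$ is \emph{$r$-saturated} if, within $H$, it is both
the head of an $r$-essential edge and the tail of an $r$-inessential edge.

\section{Bound on $\alpha$ for coalitions of two}

In the lemmas of this section, $G$ is a 2-coalitional Nash equilibrium. We start
with two strategy changes that keep the number of edges, and therefore apply for
every $\alpha$.

\begin{lemma}
  \label{lem:leaf}
  The neighbor of every leaf is a median. If $G$ is a 3-coalitional Nash
  equilibrium and $r$ is a median, then every leaf is adjacent to $r$.
\end{lemma}

\begin{proof}
  Let $\ell$ be a leaf with neighbor $u$, and let $r\neq u$ be a median. Let the
  buyer of $\{\ell,u\}$ delete this edge, and let $\ell$ buy an edge to $r$.
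  Then
  \begin{displaymath}
    U'(u)=U(u)+d(u,r),\quad U'(r)=U(r)-d(u,r),\quad U'(\ell)=U'(r)+n-2.
  \end{displaymath}
  The cost of the coalition $\{\ell,u\}$ changes by $U(r)-U(u)$, so $u$ is a
  median. The cost of $\{\ell,u,r\}$ changes by $U(r)-U(u)-d(u,r)<0$.
\end{proof}

\begin{lemma}
  \label{lem:swap}
  Let $(p,x)$ be an edge, and let $y\neq p$ be a neighbor of $x$ that is not
  adjacent to $p$. Then
  \begin{displaymath}
    |\{z:\sigma_p(z)\sigma_y(z)=-1\}|\leq|\{z:\sigma_p(z)=\sigma_y(z)=1\}|.
  \end{displaymath}
\end{lemma}

\begin{proof}
  Let $p$ replace $(p,x)$ by $(p,y)$, and consider the coalition $\{p,y\}$. A
  shortest path from $y$ can use the deleted edge only by starting with
  $y,x,p$. Hence no distance of $y$ increases. Its distance to $z$ decreases if
  $\sigma_p(z)=-1$ and $\sigma_y(z)=1$. The distance of $p$ to $z$ does not
  increase if $\sigma_p(z)\leq0$. If $\sigma_p(z)=1$, then
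  $d'(p,z)\leq1+d(y,z)=d(p,z)+\sigma_y(z)$. The sum of all these changes is
  nonnegative, which is the claim.
\end{proof}

These two lemmas already settle the case of trees.

\begin{proposition}
  \label{prop:tree}
  Every 2-coalitional Nash equilibrium that is a tree is a star. For
  $\alpha\geq2$, the star in which the center buys all edges is a
  $k$-coalitional Nash equilibrium for every $k$.
\end{proposition}

\begin{proof}
  A tree that is not a star has two distinct vertices adjacent to leaves. Both
  are medians by Lemma~\ref{lem:leaf}. Crossing an edge of a tree changes $U$ by
  $n-2j$, where $j$ is the size of the side that we enter. Along a path these
  changes strictly increase. So the two medians are joined by an edge, say
  $(p,x)$, which has $n/2$ vertices on each side. If $y$ is a leaf adjacent to
  $x$, Lemma~\ref{lem:swap} gives $n/2+1\leq n/2-1$, a contradiction.

  Now let a coalition turn the given star into a connected graph with $n-1+j$
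  edges. Its creation cost grows by at least $j\alpha$. No player outside the
  coalition has a smaller degree than before, so the degree sum of the coalition
  grows by at most $2j$. We always have $U(v)\geq2(n-1)-\deg(v)$, with equality
  in a star. Thus the coalition saves at most $2j\leq j\alpha$ in usage cost.
\end{proof}

From now on $G$ has a cycle. Let $x\in H$ and $w=w(x)$. If $x$ has exactly two
neighbors $p,y$ in $H$, and $p$ buys its edge to $x$, then Lemma~\ref{lem:swap}
reads
\begin{equation}
  \label{eq:deg2}
  a_p+a_y\leq w.
\end{equation}
If $x$ has exactly three neighbors $p,q,y$ in $H$, and at least one of $p,q$
buys its edge to $x$, then it reads
\begin{equation}
  \label{eq:deg3}
  a_p+a_q+m_{pq}\leq w+a_y.
\end{equation}
Adding this inequality for the pairs $\{p,q\}$ and $\{p,y\}$ gives
\begin{equation}
  \label{eq:sum}
  2a_p+m_{pq}+m_{py}\leq2w.
\end{equation}
This is valid if $p$ buys its edge to $x$, and also if both $q$ and $y$ do. In
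particular, if $x$ buys only one of the three edges, then (\ref{eq:sum}) holds
with each of the three neighbors in the role of $p$.

\begin{lemma}
  \label{lem:light}
  Let $\alpha>\min\{5,n-1\}$. If $x\in H$ has weight $1$ and buys at most one
  edge, then $x$ is the head of at least three edges.
\end{lemma}

\begin{proof}
  The vertex $x$ is neither a leaf nor adjacent to one, and by (\ref{eq:deg2})
  its degree is not $2$. So if the claim fails, the edges at $x$ are $(p,x)$,
  $(q,x)$ and $(x,y)$. By (\ref{eq:sum}) we have $A_v=\{v\}$ for all three
  neighbors $v$, and $m_{pq}=m_{py}=0$. A vertex $z\neq x$ with $\sigma_p(z)=1$
  has $\sigma_q(z)=-1$ or $\sigma_y(z)=-1$, and so it is $q$ or $y$.

  Let $p$ delete $(p,x)$. Only its distances to $x$, $q$ and $y$ can increase.
  The vertex $y$ has a neighbor $t\notin\{x,p,q\}$. As $d(x,t)=2$ and
  $\sigma_p(t)\leq0$, there is a path of length at most $2$ from $p$ to $t$ that
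  avoids $x$. Hence the distance to $y$ increases by at most $1$, and the
  distance to $x$ by at most $3$. In the same way, the distance to $q$ increases
  by at most $1$. Thus $\alpha\leq5$. We also have $n\geq5$. If $n=5$, then $p$,
  which is not a leaf, is adjacent to $t$. The distance to $y$ then stays the
  same, and $\alpha\leq4$. So $\alpha\leq\min\{5,n-1\}$, a contradiction.
\end{proof}

The next lemma is a form of the argument on shopping vertices in~\cite{MS,MMM}.

\begin{lemma}
  \label{lem:shop}
  Let $r$ be a median. If a player buys $j$ $r$-inessential edges, then
  $(j-1)\alpha\leq n-2$. If $\alpha\geq n$, then no neighbor of $r$ is
  $r$-saturated.
\end{lemma}

\begin{proof}
  Let $u\neq r$ delete its $r$-inessential edges, and then buy an edge to $r$ if
  there is none. Every vertex other than $u$ and $r$ keeps an edge to a vertex
  that was closer to $r$, so no distance from $r$ increases. Therefore
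  \begin{displaymath}
    U'(u)\leq\sum_{z\neq u}(1+d(r,z))\leq U(r)+n-2\leq U(u)+n-2.
  \end{displaymath}
  The player saves at least $(j-1)\alpha$. If it is an $r$-saturated neighbor of
  $r$, then $r$ pays for their edge, and the player saves at least $\alpha$.
\end{proof}

For the rest of the section let $\alpha\geq n$. Every player then buys at most
one $r$-inessential edge. Our aim is to show that saturated vertices have large
degree.

Let $x$ be $r$-saturated, with $r$-essential edge $(p,x)$ and $r$-inessential
edge $(x,y)$. We write
\begin{displaymath}
  w=w(x),\qquad a=a_y,\qquad h=d(r,x),\qquad \rho=d(r,y).
\end{displaymath}
By Lemma~\ref{lem:shop}, $h\geq2$. As $p$ is the only neighbor of $x$ closer to
$r$, we have $\rho\in\{h,h+1\}$. Let $n_+$, $n_0$ and $n_-$ be the numbers of
vertices on which $\sigma_y$ is $1$, $0$ and $-1$, and put $f=n_--a$. If
$w\geq2$, then $x$ is a median by Lemma~\ref{lem:leaf}, and $U(y)\geq U(x)$
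gives
\begin{equation}
  \label{eq:median}
  f+a\leq n_+.
\end{equation}

\begin{lemma}
  \label{lem:far}
  With this notation,
  \begin{align}
    \alpha&\leq f+(h+\rho-1)a, \label{eq:delete}\\
    (h-1)(w+w(r))&\leq f+\rho a. \label{eq:far}
  \end{align}
  Inequality (\ref{eq:far}) is strict if $r$ has a neighbor $t\in H$ with
  $d(x,t)\geq3$.
\end{lemma}

\begin{proof}
  Let $x$ delete $(x,y)$. This changes no distance from $r$. The distance from
  $x$ to $z$ can increase only if $\sigma_y(z)=-1$. For each of the $f$ such
  vertices outside $A_y$, another neighbor $v$ has $\sigma_v(z)\leq0$, so the
  increase is at most $1$. The player can still reach $y$ through $r$, so on
  $A_y$ the increase is at most $h+\rho-1$. This gives (\ref{eq:delete}).

  Now let $x$ replace $(x,y)$ by $(x,r)$, and consider the coalition $\{x,r\}$.
  The increase on $A_y$ is now at most $\rho$. The distances from $x$ to $S(r)$,
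  where $\sigma_y\geq0$, decrease by $h-1$, and so do the distances from $r$ to
  $S(x)$. This gives (\ref{eq:far}). A vertex $t$ as in the statement also gets
  closer to $x$, and we have not counted this saving.
\end{proof}

\begin{lemma}
  \label{lem:two}
  Let $r$ be a median. If $\deg_H(x)=2$ and $w(x)\leq w(r)$, then $x$ is not
  $r$-saturated.
\end{lemma}

\begin{proof}
  Suppose that it is. By (\ref{eq:deg2}) we have $w\geq2$, $a<w$ and
  $a_p<w\leq w(r)$. So $S(r)$ is not contained in $A_p$, which means that
  $\rho=h$. Moreover, $n_+=w+a_p\leq2w-a$, and (\ref{eq:median}) gives
  $f\leq2w-2a$. Now (\ref{eq:far}) yields $2(h-2)w\leq(h-2)a$, and so $h=2$. By
  (\ref{eq:delete}),
  \begin{displaymath}
    \alpha\leq f+3a<n_-+w+w(r)\leq n,
  \end{displaymath}
  where the last step uses that $\sigma_y\geq0$ on $S(x)\cup S(r)$. This is a
  contradiction.
\end{proof}

\begin{lemma}
  \label{lem:three}
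  Let $\deg_H(x)=3$. If $w(x)=1$, then $x$ is not saturated for any median. If
  $w(x)\geq2$, then $x$ is saturated for at most one median of weight at least
  $w(x)$.
\end{lemma}

\begin{proof}
  Suppose that $x$ is a counterexample, with neighbors $p,q,y$ in $H$. It buys
  one or two of the three edges.

  First let the edges be $(p,x)$, $(x,q)$ and $(x,y)$. If $x$ is $r$-saturated,
  then $r\neq p$ and $\sigma_p(r)=-1$. By Lemma~\ref{lem:shop}, one of $(x,q)$
  and $(x,y)$ is $r$-essential, so $\sigma_q(r)=1$ or $\sigma_y(r)=1$. Hence the
  left side of (\ref{eq:sum}) counts every vertex of $S(r)$ at least once. It
  also counts $p$ twice. The medians for which $x$ is saturated thus have total
  weight at most $2w-2$, a contradiction.

  Now let the edges be $(p,x)$, $(q,x)$ and $(x,y)$. By Lemma~\ref{lem:light},
  $w\geq2$. So $x$ is saturated for two distinct medians $r_1,r_2$ of weight at
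  least $w$. By (\ref{eq:sum}), each of $a_p$, $a_q$ and $a$ is at most $w$. By
  (\ref{eq:deg3}), and by (\ref{eq:sum}) applied to $y$,
  \begin{displaymath}
    n_+\leq w+(a_p+a_q)+(m_{yp}+m_{yq})\leq w+(w+a)+(2w-2a).
  \end{displaymath}
  Together with (\ref{eq:median}) this gives
  \begin{equation}
    \label{eq:f}
    f\leq4w-2a.
  \end{equation}
  We distinguish two cases.

  In the first case, $\rho=h+1$ for some $r\in\{r_1,r_2\}$. Say that $(p,x)$ is
  the $r$-essential edge. The set $S(r)$ is not contained in $A_p$, as otherwise
  $a_p\geq w(r)+w(p)>w$. So $m_{yp}\geq w(r)\geq w$, and (\ref{eq:sum}) applied
  to $y$ gives $a\leq w/2$. By (\ref{eq:far}) and (\ref{eq:f}) we have
  $2(h-1)w\leq4w+(h-1)w/2$, and so $h\leq3$. Then (\ref{eq:delete}) gives
  \begin{displaymath}
    \alpha\leq f+6a<n_-+3w\leq n,
  \end{displaymath}
  because $\sigma_y\geq0$ on $S(x)\cup S(r_1)\cup S(r_2)$. This is a
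  contradiction.

  In the second case, $\sigma_y$ vanishes on $S(r_1)\cup S(r_2)$, so
  $n_0\geq2w$. Let $r\in\{r_1,r_2\}$ have the least distance to $x$. By
  (\ref{eq:median}) we have $\alpha\geq n\geq2(f+a)+n_0$. Comparing this with
  (\ref{eq:delete}), where $\rho=h$, we get
  \begin{equation}
    \label{eq:flat}
    f+n_0\leq(2h-3)a\leq(2h-3)w.
  \end{equation}
  Hence $h\geq3$. Let $t\in H$ be the neighbor of $r$ on a shortest path from
  $r$ to $y$. Then $d(y,t)=h-1\leq d(x,t)$.

  If $h\geq4$, then (\ref{eq:far}) is strict. With (\ref{eq:f}) it gives
  $2(h-1)w<4w+(h-2)a\leq(h+2)w$, that is, $h<4$.

  So $h=3$, and (\ref{eq:far}) gives $f\geq w$. If $d(x,t)\geq3$, this
  inequality is strict. If $d(x,t)=2$, then $\sigma_y(t)=0$, and $t$ is closer
  to $x$ than $r_1$ and $r_2$ are, so $n_0>2w$. Either way $f+n_0>3w$, contrary
  to (\ref{eq:flat}).
\end{proof}

A count of the edges of $H$ now gives the main result.

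\begin{theorem}
  \label{thm:two}
  If $\alpha\geq n$, then all 2-coalitional Nash equilibria are stars.
\end{theorem}

\begin{proof}
  By Proposition~\ref{prop:tree} it suffices to exclude that $G$ has a cycle.
  Let $r_1$ be a median of largest weight. Vertices of weight at least $2$ are
  medians, so no vertex of $H$ is heavier than $r_1$. If all other vertices of
  $H$ have weight $1$, put $r_2=r_1$. Otherwise let $r_2$ be a heaviest vertex
  other than $r_1$. It is a median as well.

  Every $v\in H\setminus\{r_1\}$ has $\deg_H(v)\geq2$. Otherwise $v$ would be
  adjacent to a leaf, and so it would be a median. Comparing it with its only
  neighbor in $H$ would give $w(r_1)\geq w(v)\geq n/2$, and $H$ would have just
  two vertices.

  For $i=1,2$, assign each $r_i$-essential edge of $H$ to its head, and each
  other edge of $H$ to its tail. Let $\beta_i(v)$ be the number of edges
  assigned to $v$. Then $\beta_i(r_i)=0$. By Lemma~\ref{lem:shop},
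  $\beta_i(v)\leq2$, with equality only if $v$ is $r_i$-saturated. Each
  $\beta_i$ sums to the number of edges of $H$, so the numbers
  \begin{displaymath}
    g(v)=\deg_H(v)-\beta_1(v)-\beta_2(v)
  \end{displaymath}
  sum to zero.

  Let $v\notin\{r_1,r_2\}$, so that $w(v)\leq w(r_2)\leq w(r_1)$. Then
  $g(v)\geq0$. This is clear for degree at least $4$, and it follows from
  Lemma~\ref{lem:two} for degree $2$. For degree $3$ it follows from
  Lemma~\ref{lem:three}, since $w(v)\geq2$ implies $r_1\neq r_2$.

  If $r_1=r_2$, then $g(r_1)=\deg_H(r_1)>0$. If $r_1\neq r_2$, then
  $g(r_1)=\deg_H(r_1)-\beta_2(r_1)\geq0$ and
  $g(r_2)=\deg_H(r_2)-\beta_1(r_2)>0$, where we use Lemma~\ref{lem:two} if $r_2$
  has degree $2$. In both cases the sum of $g$ is positive, a contradiction.
\end{proof}

\section{Larger coalitions and smaller prices}

We now show that a third player takes the bound below $n$. Until the end of the
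proof of Theorem~\ref{thm:three}, $G$ is a 3-coalitional Nash equilibrium with a
cycle, $0.99n\leq\alpha<n$, and $n$ is large. All error terms are uniform in $G$
and $\alpha$. We fix a median $r$. By Lemma~\ref{lem:leaf}, all other vertices
of $H$ have weight $1$.

We use one known result: the price of anarchy of Nash equilibria is
$2^{O(\sqrt{\log n})}$~\cite[Theorem 12]{DHMZ}. The optimum costs $O(n^2)$, so
$U(r)\leq n^{1+o(1)}$. Any player $v$ could buy an edge to $r$, so
$U(v)\leq U(r)+n+\alpha$. As $n\cdot d(u,v)\leq U(u)+U(v)$, the diameter
$\delta$ of $G$ is $n^{o(1)}$.

Let $Q$ be the set of vertices of $H\setminus\{r\}$ that buy at least two edges.

\begin{lemma}
  \label{lem:many}
  $|Q|\geq n/12$.
\end{lemma}

\begin{proof}
  Let $(x,y)$ be an edge outside a breadth-first-search (BFS) tree rooted at
  $r$, and let $h=d(x,r)\geq1$. Deleting this edge changes no distance from $r$.
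  If $h=1$, the deletion increases the distances of $x$ by at most $2$, and only
  outside $S(r)$. So $\alpha\leq2(n-w(r))$. If $h\geq2$, replacing $(x,y)$ by
  $(x,r)$ shows that $(h-1)w(r)\leq(h+1)(n-w(r))$. In both cases
  $w(r)\leq3n/4$.

  Let $R$ consist of the vertices of $H$ outside $Q\cup\{r\}$. Then
  $|R|+|Q|=n-w(r)\geq n/4$. We count the $r$-inessential edges of $H$. By
  Lemma~\ref{lem:light}, each vertex of $R$ is the head of at least two of them.
  Each vertex of $R$ is the tail of at most one, each vertex of $Q$ of at most
  two (Lemma~\ref{lem:shop}), and $r$ of none. Thus $2|R|\leq|R|+2|Q|$, and the
  claim follows.
\end{proof}

For every $x\in Q$ we mark two edges $(x,p)$ and $(x,q)$, and put
\begin{displaymath}
  N_x=\{z:\sigma_p(z)\geq0\text{ and }\sigma_q(z)\geq0\}.
\end{displaymath}
No shortest path from $x$ to a vertex of $N_x$ uses these two edges.

\begin{lemma}
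  \label{lem:triple}
  Every $x\in Q$ satisfies $n\leq7|N_x|+4(U(x)-U(r))$.
\end{lemma}

\begin{proof}
  For $i,j\in\{+,0,-\}$, let $n_{ij}$ be the number of vertices on which
  $\sigma_p$ has sign $i$ and $\sigma_q$ has sign $j$. Consider the coalition
  $\{x,p,q\}$, in which $x$ deletes $(x,q)$ and $p$ buys $(p,q)$. The usage cost
  of $x$ increases by at most $n_{+-}+n_{0-}$. As in the proof of
  Lemma~\ref{lem:swap}, the usage cost of $p$ decreases by at least $n_{+-}$,
  and that of $q$ changes by at most $n_{++}-n_{-+}$. Hence
  $n_{-+}\leq n_{++}+n_{0-}$. By symmetry, $n_{+-}\leq n_{++}+n_{-0}$. With
  $b=n_{0-}+n_{-0}+n_{--}$ we get
  \begin{displaymath}
    n=|N_x|+b+n_{-+}+n_{+-}\leq3|N_x|+2b.
  \end{displaymath}
  On the other hand,
  \begin{displaymath}
    2(U(r)-U(x))\leq\sum_z(\sigma_p(z)+\sigma_q(z))\leq2|N_x|-b.
  \end{displaymath}
  Eliminating $b$ gives the claim.
\end{proof}

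For every $t\in V$ we fix a BFS tree rooted at $t$. A vertex $x$ is
\emph{$t$-small} if its subtree has at most $n^{1/3}$ vertices and does not
contain $r$. The sizes of all subtrees sum to at most $(\delta+1)n$, and at most
$\delta+1$ subtrees contain $r$. So for each $t$, all but $o(n)$ vertices are
$t$-small. The vertex $t$ itself is not.

\begin{lemma}
  \label{lem:small}
  If $x\in Q$ is $t$-small and $X\subseteq N_x$, then
  \begin{displaymath}
    \alpha\leq\sum_{z\notin X}\bigl(1+d(t,z)-d(x,z)\bigr)+o(n).
  \end{displaymath}
\end{lemma}

\begin{proof}
  Let $x$ delete its two marked edges, and then buy an edge to $t$ if there is
  none. This saves at least $\alpha$, and the distances from $x$ to $X$ do not
  increase. Let $Z$ be the subtree of $x$. For $z\notin Z$ the tree path from
  $t$ is intact, so $d'(x,z)\leq1+d(t,z)$. If the new graph is connected, then
  $d'(x,z)\leq1+\delta+|Z|$ for $z\in Z$. The claim then follows, with an error
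  of at most $|Z|(\delta+|Z|)=o(n)$.

  Suppose that the new graph is disconnected. Then it has a component
  $C\subseteq Z\setminus\{x\}$, and all edges of $G$ that leave $C$ end in $x$.
  As $r\notin Z$, no vertex of $C$ is a leaf of $G$. So the connected subgraph
  of $G$ induced by $C\cup\{x\}$ has a cycle. Take an edge of this subgraph
  outside its BFS tree rooted at $x$. If the buyer deletes this edge from $G$,
  it keeps its distance to $x$, and hence to every vertex outside $C$. Its usage
  cost increases by at most $|C|^2\leq n^{2/3}<\alpha$, a contradiction.
\end{proof}

It remains to apply Lemma~\ref{lem:small} to two players in both directions.
Bil\`o and Lenzner~\cite{BL} add up the deviations of two players in a similar
way.

\begin{theorem}
  \label{thm:three}
  There is an $n_0$ such that for $n\geq n_0$ and $\alpha\geq0.99n$, all
  3-coalitional Nash equilibria are stars.
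\end{theorem}

\begin{proof}
  By Theorem~\ref{thm:two} and Proposition~\ref{prop:tree}, a counterexample has
  $\alpha<n$ and contains a cycle, so the lemmas above apply. Let $Q_0$ be the
  set of $r$-small vertices of $Q$. By Lemma~\ref{lem:many}, $|Q_0|\geq n/13$.
  For $x\in Q_0$, Lemma~\ref{lem:small} with $t=r$ and $X=\emptyset$ gives
  $U(x)-U(r)\leq0.01n+o(n)$. Lemma~\ref{lem:triple} then gives
  $|N_x|\geq(0.96n-o(n))/7\geq n/8$. By the Cauchy--Schwarz inequality,
  \begin{displaymath}
    \sum_{x,t\in Q_0}|N_x\cap N_t|=\sum_{z\in V}|\{x\in Q_0:z\in N_x\}|^2
    \geq|Q_0|^2\cdot\frac{n}{64}.
  \end{displaymath}
  In all but $o(n^2)$ of the pairs, $x$ is $t$-small and $t$ is $x$-small. So
  for one such pair, $X=N_x\cap N_t$ has at least $n/64-o(n)$ elements. We apply
  Lemma~\ref{lem:small} with this $X$, once as stated and once with $x$ and $t$
  exchanged. In the sum of the two inequalities the distances cancel, and we
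  obtain
  \begin{displaymath}
    \alpha\leq n-|X|+o(n)\leq\frac{63}{64}n+o(n)<0.99n,
  \end{displaymath}
  a contradiction.
\end{proof}

We close with a limit on what coalitions of fixed size can achieve. Alimi et
al.~\cite[Theorem 1.1, Proposition 2.2, Lemmas 2.3 and 5.1]{ABGL}, using the
graphs of~\cite{CK,ILMP}, prove the following. Let $h\geq2$, let
$q\geq2^{15}h^5$ be a prime power, and put $\Delta=(q+1)^h$, $L=2h$ and
$P=\Delta^{L-1}$. Write $B_v$ for the ball of radius $L-1$ around $v$. Call $z$
a \emph{private target} of $(u,v)$ if $d(u,z)=L$ and all shortest paths from $u$
to $z$ start with this edge. There is a graph with
$q^{2h^2}\leq n\leq\Delta^L$ vertices, maximum degree at most $\Delta$ and
diameter $L$, and a choice of one buyer for each edge, such that
\begin{enumerate}
  \item[(i)] every edge has at least $15P/16$ private targets;
  \item[(ii)] $|B_v\cap B_{v'}|\leq P/(200\ln n)$ for $v\neq v'$;
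  \item[(iii)] if $v\neq u$ is not adjacent to $u$, then $B_v$ contains in total
  at most $5P/8$ private targets of the edges bought by $u$.
\end{enumerate}
They show that these graphs are Nash equilibria. Their calculation carries over
to coalitions with little change.

\begin{proposition}
  For every fixed $k\geq2$ and $\varepsilon>0$, there are infinitely many $n$
  for which some $k$-coalitional Nash equilibrium with
  $\alpha\geq n^{1-\varepsilon}$ has a cycle.
\end{proposition}

\begin{proof}
  Fix $h\geq2$ with $1/L<\varepsilon$, let $q$ be large, and put
  $\alpha=3P/4\geq n^{1-\varepsilon}$. Suppose that a coalition $K$ of at most
  $k$ players removes $i$ edges from the graph and adds $j$ new ones. Let $W$ be
  the set of endpoints of the new edges. Consider a path from $u\in K$ to $z$
  that leaves its last new edge at $v\in W$. Its length is at least $1+d(v,z)$,
  and at least $2+d(v,z)$ unless that edge is the first on the path. So the
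  distances of $u$ decrease in total by at most
  \begin{displaymath}
    \sum_{v\in W}\sum_{z\in V}\max\{0,L-1-d(v,z)\}=O(jP/\Delta).
  \end{displaymath}
  A private target of a removed edge gets farther from the buyer $u$, unless it
  is within distance $L-2$ of $W$, or lies in $B_v$ for a new edge $\{u,v\}$.
  There are $O(jP/\Delta)$ exceptions of the first kind. By (iii), a new edge
  with only one endpoint in $K$ causes at most $5P/8$ exceptions of the second
  kind. By (ii), the new edges inside $K$ together cause at most
  $k^2iP/(200\ln n)$. With (i), the cost of $K$ changes by at least
  \begin{displaymath}
    \tfrac34P(j-i)+\tfrac{15}{16}Pi-\tfrac58Pj-o(P)(i+j)\geq0.
  \end{displaymath}
  The graph has diameter $L\geq4$, so by Proposition~\ref{prop:tree} it is not a
  tree.
\end{proof}

\end{document}
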